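\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\e}{\mathsf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\ol}{\overline}
\newcommand{\ul}{\underline}

\begin{document}

\title[Exponential Closeness Bounds for Symbolic Models]{Exponential Closeness Bounds for Symbolic Models of Retarded Jump-Diffusion Systems under Halanay-Type Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We bound the probability that a retarded jump-diffusion system separates, before time $T$, from a finite abstraction of its noise-free part. We assume that the noise-free system is incrementally input-to-state stable. We also assume that a $C^2$ Lyapunov function satisfies a Halanay-type condition, with decay rate $\kappa$ and delay gain $b$, in a tube around the noise-free trajectories. The bounds involve an explicit exponent $I$, which grows superlinearly with the Lyapunov level of the tube, and they hold once $I$ exceeds an explicit threshold. If the condition holds in the mean and the input is open-loop, the probability is at most of order $(1+T)I^2\e^{-I}$, whatever the delay $\tau$. This case includes the $C^2$ Lyapunov functions of Jagtap and Zamani, whose estimate decays only as the reciprocal of the level. If the condition holds only pathwise, we obtain a bound that also covers feedback inputs, with a higher power of $I$ and an extra factor of order $(1+\min\{\tau,T\})^{b/\kappa}$. For fixed rates and noise parameters, large levels, and horizons at least logarithmic in the level, both bounds are optimal up to a factor polynomial in the level. In particular, the power $b/\kappa$ of the delay cannot be lowered.
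\end{abstract}

\maketitle

\section{Introduction}

A symbolic model replaces a control system by a finite transition system, on which controllers for temporal logic specifications can be computed automatically \cite{Tab09}. Incremental stability yields such models for nonlinear systems \cite{PGT08}, time-delay systems \cite{PPDT10}, and stochastic systems \cite{ZMMAL14}. Taking recent input sequences as the abstract states avoids a grid on the state space \cite{CGG13,ZAG15}, and this also works in infinite dimensions \cite{Gir14}.

Jagtap and Zamani \cite{JZ20} applied this construction to retarded jump-diffusion systems. Their model is built from the noise-free dynamics, so its usefulness depends on how long the noisy trajectory stays near it. Their main result \cite[Theorem 4.7]{JZ20} is based on Kushner's inequality \cite{Kus67}. For $\rho\geq\alpha/\kappa$, it estimates the probability of separation at the sampling instants in $[0,T]$ by
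\begin{equation}\label{old}
1-\e^{-\alpha T/\rho}.
\end{equation}
Here $\rho$ is the tolerated level of a Lyapunov function, $\kappa$ is its decay rate, and $\alpha$ measures the noise. At a fixed confidence, the admissible horizon is only proportional to $\rho/\alpha$.

Much longer horizons can be certified when there is no delay. Liu, Jafarpour, and Chen \cite{LJC25} obtained Gaussian tube bounds for contracting diffusions and for discrete-time systems with sub-Gaussian noise. Time-varying contraction is treated in \cite{LMYC26}. These results cover neither functional delays nor Poisson jumps. For delay equations, the available results include small-noise exit asymptotics at a fixed delay, under Brownian noise \cite{AGO16,Lip17} or, for linear drifts, under power-law L\'evy noise \cite{HP19}. Almost sure fluctuation rates for equations with maximum functionals are studied in \cite{AW08}, and Krasovskii barrier certificates for discrete-time systems in \cite{AANL26}. We know of no earlier non-asymptotic tube bound for nonlinear retarded jump-diffusions with matching lower bounds in the level, the horizon, and the delay.

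This paper makes two contributions. The first is Theorem \ref{main}, which replaces \eqref{old} by exponential bounds, for the same symbolic model and at all times in $[0,T]$. We assume incremental stability of the noise-free system and a Halanay-type condition with delay gain $b$ on a $C^2$ Lyapunov function. The exponent $I$ is explicit. Without jumps it equals $\kappa(\rho-\alpha/\kappa)^2/\sigma^2$, where $\sigma$ bounds the diffusion coefficient of the Lyapunov function in the tube. For $I\geq2(1+b/\kappa)$, and up to constants and powers of $I$, the bounds are
\[
(1+T)\,\e^{-I}\qquad\text{and}\qquad(1+T)\,(1+\min\{\tau,T\})^{b/\kappa}\,\e^{-I}.
\]
The first holds for open-loop inputs under a mean form of the condition, which we derive from the hypotheses of \cite{JZ20}. The second holds for all adapted inputs under a weaker, pathwise form, which allows the drift to depend on the maximum of the past trajectory. The second contribution is Theorem \ref{lower}. It shows that for fixed rates and noise parameters, large $\rho$, and $T$ at least of order $\log\rho$, scalar systems attain both bounds up to a power of $\rho$, already at the sampling instants.

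The proofs use three known tools: the exponential martingales of Ornstein--Uhlenbeck processes with jumps and their mixtures \cite{Nov04}, functions of a process and its running maximum in the manner of Az\'ema and Yor \cite{AY79}, and the fractional moment argument behind Lenglart's inequality and the stochastic Bihari--LaSalle inequalities \cite{Len77,Gei22}. The main new ingredient is the function \eqref{Phi}, which uses log-convexity to pass from an undelayed test function to a delayed one with no loss in the exponent. We end with a numerical comparison on a ten-room thermal model.

\section{Retarded Jump-Diffusion Systems}

\subsection{Notations}
We work on a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t)_{t\geq0},\PP)$ satisfying the usual conditions. The symbol $\|\cdot\|$ stands for the Euclidean norm and the induced matrix norm, and $x^+=\max\{x,0\}$. Fix $\tau>0$. Let $\mathcal D$ be the space of c\`adl\`ag maps $[-\tau,0]\to\R^n$, with the supremum norm $\|\cdot\|_{[-\tau,0]}$ and the $\sigma$-algebra generated by the evaluations. Its continuous elements form the subspace $\mathcal C$. The segment of a path $\xi$ at time $t$ is $\xi_t(\theta)=\xi(t+\theta)$, $\theta\in[-\tau,0]$. Replacing its value at $\theta=0$ by $\xi(t-)$ gives $\xi_{t-}$. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning.

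\subsection{Retarded Jump-Diffusion Systems}
Let $W$ be a vector $(\mathcal F_t)$-Brownian motion and let $P^1,\dots,P^{\tilde r}$ be $(\mathcal F_t)$-Poisson processes with rates $\lambda_i>0$, all independent.

\begin{definition}
A retarded jump-diffusion system (RJDS) $\Sigma$ is an equation
\begin{equation}\label{rjds}
\diff\xi(t)=f(\xi_t,\upsilon(t))\diff t+g(\xi_{t-})\diff W_t+\sum_ir_i(\xi_{t-})\diff P^i_t ,
\end{equation}
where the input takes values in a bounded Borel subset $\mathsf U$ of a Euclidean space, and the maps $f$ on $\mathcal D\times\mathsf U$ and $g,r_i$ on $\mathcal D$ are measurable and Lipschitz.
\end{definition}

Fix a sampling time $h>0$. Let $\mathcal U_h$ be the set of $\mathsf U$-valued signals that are constant on each interval $[jh,(j+1)h)$. A random element $\upsilon$ of $\mathcal U_h$ is \emph{adapted} if every $\upsilon(jh)$ is $\mathcal F_{jh}$-measurable, and \emph{open-loop} if it is deterministic. Throughout, the initial segment $\zeta\in\mathcal C$ is deterministic. For an adapted input, \eqref{rjds} has a unique c\`adl\`ag solution $\xi$ by the usual Picard iteration (cf.\ \cite[Chapter V]{Pro05}).

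As in \cite{JZ20}, the \emph{nominal system} $\ol\Sigma$ is obtained by deleting $g$ and the $r_i$. We write $\ol\xi_{\zeta,\upsilon}(t)$ for its solution and $\ol\xi_{t,\zeta,\upsilon}$ for the corresponding segment.

\subsection{Incremental Stability and Lyapunov Conditions for RJDS}

\begin{definition}
The system $\ol\Sigma$ is incrementally input-to-state stable if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that, for all $t\geq0$, $\chi,\hat\chi\in\mathcal C$, and $\upsilon,\hat\upsilon\in\mathcal U_h$,
\begin{equation}\label{iss}
\|\ol\xi_{t,\chi,\upsilon}-\ol\xi_{t,\hat\chi,\hat\upsilon}\|_{[-\tau,0]}\leq\beta(\|\chi-\hat\chi\|_{[-\tau,0]},t)+\gamma(\|\upsilon-\hat\upsilon\|_\infty).
\end{equation}
\end{definition}

After taking $q$-th roots, this is the conclusion of \cite[Lemma 2.9]{JZ20}, on which the abstraction of that paper rests. We assume \eqref{iss} from now on.

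\begin{lemma}\label{bounded}
For every $\chi\in\mathcal C$, the set $\mathcal N(\chi)=\{\ol\xi_{t,\chi,\upsilon}\mid t\geq0,\ \upsilon\in\mathcal U_h\}$ is bounded.
\end{lemma}
\begin{proof}
Let $\Theta_t$ be the nominal semiflow under one constant input. Choose $t_0>0$ with $\beta(1,t_0)\leq1/2$, and then $t_1$ with $\beta(\|\Theta_{t_0}\chi-\chi\|_{[-\tau,0]},t_1)\leq1/2$. By \eqref{iss}, the map $\Theta_{t_0}$ moves $\Theta_{t_1}\chi$ by at most $1/2$, and so it maps the closed unit ball about this point into itself. Hence $\Theta_{t_1+jt_0+s}\chi$ is within $\beta(1,0)$ of $\Theta_{t_1+s}\chi$ for all integers $j\geq0$ and all $s\in[0,t_0]$. This orbit is therefore bounded. By \eqref{iss}, the orbit under any other input stays within $\gamma(\operatorname{diam}\mathsf U)$ of it.
\end{proof}

Let $V\in C^2(\R^n\times\R^n;\R)$. For segments $\phi,\hat\phi$, write
\[
V[\theta]=V(\phi(\theta),\hat\phi(\theta)),\qquad
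\Delta_iV=V(\phi(0)+r_i(\phi),\hat\phi(0))-V[0].
\]
The generator of $V$ along the pair $(\xi,\ol\xi)$ is
\[
\mathcal AV(\phi,\hat\phi,u)=\partial_xV f(\phi,u)+\partial_{\hat x}Vf(\hat\phi,u)
+\tfrac12\mathsf{Tr}\big(g(\phi)g(\phi)^T\partial_{x,x}V\big)+\sum_i\lambda_i\Delta_iV ,
\]
with the derivatives evaluated at $(\phi(0),\hat\phi(0))$.

We allow several Lyapunov functions, so that each face of a tube may have its own. The setting of \cite{JZ20} has $d=1$.

\begin{assumption}\label{ass}
We are given $V_1,\dots,V_d\in C^2(\R^n\times\R^n;\R)$ and constants $\delta,\kappa>0$, $\alpha,b,\sigma,c_i\geq0$, and $\rho>\alpha/\kappa$, with $v:=\sigma^2+\sum_i\lambda_ic_i^2>0$. Define the tube
\[
\mathcal T=\{(\phi,\hat\phi)\in\mathcal D\times\mathcal N(\zeta)\mid V_j[\theta]<\rho\text{ for all $j$ and all }\theta\in[-\tau,0]\}.
\]
The following conditions hold:
\begin{enumerate}
\item[(i)] $\max_jV_j(x,x)\leq\alpha/\kappa$ for all $x$, and $\max_jV_j(x,\hat x)\geq\rho$ whenever $\|x-\hat x\|\geq\delta$;
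\item[(ii)] $\|\partial_xV_j\,g(\phi)\|\leq\sigma$ and $|\Delta_iV_j|\leq c_i$ on $\mathcal T$, for all $i,j$.
\end{enumerate}
\end{assumption}

By (i) and Lemma \ref{bounded}, the tube is bounded. Constants as in (ii) therefore always exist, even when $g$ and $r_i$ are unbounded. The functions $V_j[\theta]$ and $\mathcal AV_j$ are also bounded on the tube.

\begin{definition}
The \emph{pathwise Halanay condition} holds if, for all $j$, all $u\in\mathsf U$, and all $(\phi,\hat\phi)\in\mathcal T$,
\begin{equation}\label{P}\tag{P}
\mathcal AV_j(\phi,\hat\phi,u)\leq\alpha-\kappa V_j[0]+b\sup_{\theta\in[-\tau,0]}\big(V_j[\theta]-V_j[0]\big).
\end{equation}
The \emph{mean Halanay condition} holds if, for all $j$, all $u\in\mathsf U$, and every $\mathcal T$-valued random pair $(\phi,\hat\phi)$ on any probability space,
\begin{equation}\label{M}\tag{M}
\EE\,\mathcal AV_j(\phi,\hat\phi,u)\leq\alpha-\kappa\,\EE V_j[0]+b\sup_{\theta\in[-\tau,0]}\EE\big(V_j[\theta]-V_j[0]\big).
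\end{equation}
\end{definition}

Taking deterministic pairs shows that \eqref{M} implies \eqref{P}. We set
\begin{equation}\label{const}
a=\kappa+b,\qquad k=\frac a\kappa=1+\frac b\kappa,\qquad \nu=\frac ba=1-\frac1k,\qquad R=\rho-\frac\alpha\kappa .
\end{equation}

We next show that the Razumikhin-type hypotheses of \cite{JZ20}, which are modelled on \cite{HM09}, imply \eqref{M} with the same $\kappa$ and $\alpha$. Let $\mathcal LV(\phi,\hat\phi,u)$ denote the generator of $V$ along two copies of \eqref{rjds} driven by the same noise and the same input.

\begin{proposition}\label{source}
Let $V\in C^2$ satisfy $\ul\alpha(\|x-\hat x\|^q)\leq V(x,\hat x)\leq\ol\alpha(\|x-\hat x\|^q)$, with $q\geq1$ and $\ul\alpha,\ol\alpha\in\mathcal K_\infty$. Suppose that, for some $\kappa>0$, $\alpha\geq0$, and $\ol q\in\mathcal K_\infty$:
\begin{enumerate}
\item[(a)] $\EE\,\mathcal LV(\phi,\hat\phi,u)\leq-\kappa\,\EE V[0]$ for every $u\in\mathsf U$ and every bounded random pair of segments such that $\EE V[\theta]\leq\EE V[0]+\EE\,\ol q(\|\phi(0)-\hat\phi(0)\|)$ for all $\theta$;
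\item[(b)] $\mathcal AV\leq\mathcal LV+\alpha$.
\end{enumerate}
Then there is a finite $b$ such that, whenever $\rho:=\ul\alpha(\delta^q)>\alpha/\kappa$, Assumption \ref{ass} and \eqref{M} hold with $d=1$, $V_1=V$, and suitable $\sigma,c_i$.
\end{proposition}

Condition (a) follows from \cite[Definition 2.3(iii) and Assumption 4.6(i)]{JZ20}, read as conditions on laws of c\`adl\`ag segments. Condition (b) is \cite[Assumption 4.6(ii)]{JZ20} in the form in which it is used there.

\begin{proof}
Only \eqref{M} needs proof. Fix constant segments $\chi\equiv x$ and $\hat\chi\equiv\hat x$ with $x\neq\hat x$, and put
\[
s=\ol q(\|x-\hat x\|)>0,\qquad b=\frac1s\sup_{u\in\mathsf U}\big|\mathcal LV(\chi,\hat\chi,u)+\kappa V(x,\hat x)\big|.
\]
The number $b$ is finite because $\mathsf U$ is bounded and $f$ is Lipschitz.

Given a $\mathcal T$-valued random pair, let $D_0=\sup_\theta\EE(V[\theta]-V[0])\geq0$. Form a mixture that follows the given pair with probability $s/(s+D_0)$ and equals $(\chi,\hat\chi)$ otherwise. For the mixture, the mean of $V[\theta]-V[0]$ is at most $sD_0/(s+D_0)$, and the mean of the $\ol q$ term is at least this number. Thus (a) applies to the mixture and gives
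\[
s\,\EE\big(\mathcal LV(\phi,\hat\phi,u)+\kappa V[0]\big)+D_0\big(\mathcal LV(\chi,\hat\chi,u)+\kappa V(x,\hat x)\big)\leq0 .
\]
Hence $\EE(\mathcal LV+\kappa V[0])\leq bD_0$, and (b) yields \eqref{M}.
\end{proof}

For contracting drifts, all the constants can be read off the coefficients.

\begin{lemma}\label{contract}
Let $a>b\geq0$ and $\sigma>0$. Suppose that $\|g\|\leq\sigma$, that $\|r_i\|\leq c_i$, and that for all $\phi,\hat\phi,u$, with $z=\phi(0)-\hat\phi(0)$,
\begin{equation}\label{osl}
z^T\big(f(\phi,u)-f(\hat\phi,u)\big)\leq-a\|z\|^2+b\|z\|\,\|\phi-\hat\phi\|_{[-\tau,0]}.
\end{equation}
Put $\kappa=a-b$ and $\alpha=\sigma\sqrt{2an}+\sum_i\lambda_ic_i$. Then Assumption \ref{ass} and \eqref{P} hold with $d=1$ and any $\rho=\delta>\alpha/\kappa$. If the supremum norm in \eqref{osl} can be replaced by $\int\|\phi(\theta)-\hat\phi(\theta)\|\,\pi(\mathrm d\theta)$ for a fixed probability measure $\pi$ on $[-\tau,0]$, then \eqref{M} holds as well.
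\end{lemma}
\begin{proof}
Let $s=\sigma\sqrt{n/(2a)}$ and $V(x,\hat x)=(\|x-\hat x\|^2+s^2)^{1/2}$. Then $V\geq\|x-\hat x\|$ and $V(x,x)=s\leq\alpha/\kappa$, and $V$ is $1$-Lipschitz in $x$. This gives (i) and (ii). We have $\|\partial_{x,x}V\|\leq1/s$ and $\|z\|^2/V[0]\geq V[0]-s$. Therefore
\[
\mathcal AV\leq-aV[0]+b\sup_\theta V[\theta]+as+\frac{n\sigma^2}{2s}+\sum_i\lambda_ic_i ,
\]
which is \eqref{P}. In the second case, $\int V[\theta]\,\pi(\mathrm d\theta)$ replaces the supremum, and taking expectations gives \eqref{M}.
\end{proof}

Condition \eqref{osl} also implies \eqref{iss}, by Halanay's inequality \cite{Hal66}.

\subsection{Maximal Inequalities}
Define
\begin{equation}\label{rate}
\begin{gathered}
\Lambda(p)=\frac{\sigma^2p^2}2+\sum_i\lambda_i(\e^{pc_i}-1-pc_i),\qquad
\Psi(p)=\frac1\kappa\int_0^p\frac{\Lambda(s)}s\diff s,\\
I(y)=\sup_{p\geq0}\big(py-\Psi(p)\big).
\end{gathered}
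\end{equation}
We write $I$ without an argument for $I(R)$. The derivative $\Psi'$ is a power series with nonnegative coefficients and leading term $vp/(2\kappa)$. Hence, for $p,y\geq0$,
\begin{equation}\label{basic}
\frac{vp^2}{4\kappa}\leq\Psi(p)\leq\frac{p\Psi'(p)}2,\qquad I'(y)=(\Psi')^{-1}(y)\leq\frac{2\kappa y}v,\qquad I(y)\leq\frac{\kappa y^2}v .
\end{equation}
Also $I(y)=0$ for $y\leq0$, and $I(y)/y\to\infty$ as $y\to\infty$. If all $c_i$ vanish, then $I(y)=\kappa y^2/\sigma^2$ for $y\geq0$.

Our test functions are mixtures of exponentials of the kind used in \cite{Nov04}. For real $j\geq1$, put $p_0=j/R$ and
\[
E(p,y)=\exp\Big(\frac{py-\Psi(p)}j\Big),\qquad S_j(y)=\int_{p_0}^\infty E(p,y)\,\frac{p_0}{p^2}\diff p .
\]
Only $j=1$ and $j=k$ will be needed. Given a number $\mu$, a vector $\Gamma$, and numbers $\Delta_i$, let
\[
\mathcal GF(x)=\mu F'(x)+\tfrac12\|\Gamma\|^2F''(x)+\sum_i\lambda_i\big(F(x+\Delta_i)-F(x)-\Delta_iF'(x)\big).
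\]

\begin{lemma}\label{test}
The function $S_j$ is smooth, positive, increasing, and log-convex on $\R$, and $S_j(0)\leq1$. Moreover:
\begin{enumerate}
\item[(i)] If $I\geq2j$, then $S_j(R)\geq j^2\e^{I/j}/(4I^2)$.
\item[(ii)] Let $\|\Gamma\|\leq\sigma$, $|\Delta_i|\leq c_i$, $m\in\R$, and $F(x)=S_j(jx-(j-1)m)$. If $y:=jx-(j-1)m\leq R$, then
\[
\mathcal GF(x)\leq j\kappa\big(\e-F(x)\big)+(\mu+\kappa y)F'(x).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The lower bound on $\Psi$ in \eqref{basic} justifies differentiation under the integral. Log-convexity follows from H\"older's inequality. Since $p_0p^{-2}$ is a probability density on $[p_0,\infty)$ and $\Psi\geq0$, we have $S_j(0)\leq1$.

(i) Let $J=I/j\geq2$ and let $p_*$ solve $\Psi'(p_*)=R$. By \eqref{basic}, $I\leq p_*R\leq2I$, so $1/(2J)\leq p_0/p_*\leq1/J$. Concavity gives $pR-\Psi(p)\geq Ip/p_*$ on $[0,p_*]$. Thus
\[
S_j(R)\geq\frac{p_0}{p_*^2}\int_{p_0}^{p_*}\e^{Jp/p_*}\diff p\geq\frac{\e^J-\e}{2J^2}\geq\frac{\e^J}{4J^2}.
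\]

(ii) As a function of $x$, the kernel $E(p,y)$ is a multiple of $\e^{px}$. Applying $\mathcal G$ to it gives at most $(p\mu+\Lambda(p))E$. Since $\Lambda(p)=\kappa p\Psi'(p)$,
\[
(p\mu+\Lambda(p))E=(\mu+\kappa y)\,pE-j\kappa\,p\,\partial_pE .
\]
Integrate against $p_0p^{-2}\diff p$. The first term gives $(\mu+\kappa y)F'(x)$. After integration by parts, the second gives $j\kappa(E(p_0,y)-F(x))$. Finally, $E(p_0,y)\leq\e^{p_0R/j}=\e$.
\end{proof}

The next two lemmas share the following setting. The process $Z$ is real, adapted, and c\`adl\`ag. It is deterministic and nonpositive on $[-\tau,0]$, and for $t\geq0$ it satisfies
\[
\diff Z=\mu\diff t+\Gamma^T\diff W+\sum_i\Delta_i\,(\mathrm dP^i-\lambda_i\diff t),
\]
with $\mu$ progressive and $\Gamma,\Delta_i$ predictable. We are given a stopping time $\varsigma$ such that $Z(t)\leq R$ for $t<\varsigma$, and such that $Z$ and $\mu$ are uniformly bounded before $\varsigma$. For almost every $(t,\omega)$ with $t<\varsigma$, we have $\|\Gamma\|\leq\sigma$ and $|\Delta_i|\leq c_i$. The stochastic integrals below, stopped at $\varsigma$, then have bounded integrands on bounded time intervals and are martingales. Fix $T>0$ and put
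\[
\ell=\min\{\tau,T\},\qquad\Pi=\PP\{\varsigma\leq T,\ Z(\varsigma)\geq R\}.
\]

\begin{lemma}\label{mean}
Let $I\geq2$. Suppose that, for almost every $t$ and every bounded random variable $w\geq0$ vanishing on $\{t\geq\varsigma\}$,
\begin{equation}\label{weighted}
\EE\big[w\,(\mu(t)+\kappa Z(t))\big]\leq b\sup_{\theta\in[-\tau,0]}\EE\big[w\,(Z(t+\theta)-Z(t))\big].
\end{equation}
Then $\Pi\leq11(1+aT)I^2\e^{-I}$.
\end{lemma}
\begin{proof}
Let $S=S_1$ and $G(t)=\EE[S(Z(t))\one_{t<\varsigma}]$. The number $\ol G=\max\{1,\sup_{t\leq T}G(t)\}$ is finite. Apply \eqref{weighted} with $w=S'(Z(t))\one_{t<\varsigma}$. By convexity,
\[
S'(Z(t))\big(Z(t+\theta)-Z(t)\big)\leq S(Z(t+\theta))-S(Z(t)).
\]
Since $S(Z)\leq1$ on $[-\tau,0]$, the right side of \eqref{weighted} is at most $b(\ol G-G(t))$ for $t\leq T$. Lemma \ref{test}(ii) now gives
\begin{equation}\label{meandrift}
\EE\big[\mathcal GS(Z(t))\one_{t<\varsigma}\big]\leq\kappa\e+b\ol G-aG(t)\quad\text{for almost every }t\leq T.
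\end{equation}
It\^o's formula for $\e^{at}S(Z(t))$, stopped at $\varsigma$, yields
\[
G(t)\leq\e^{-at}+(1-\e^{-at})\,\frac{\kappa\e+b\ol G}a .
\]
Thus $\ol G\leq\max\{1,(\kappa\e+b\ol G)/a\}$, which forces $\ol G\leq\e$. The right side of \eqref{meandrift} is then at most $a\e$, and so
\[
S(R)\,\Pi\leq\EE S(Z(T\wedge\varsigma))\leq1+a\e T .
\]
Lemma \ref{test}(i) and $4\e<11$ complete the proof.
\end{proof}

This argument fails when the supremum over the past lies inside the expectation. In that case we include the recent maximum in the test function.

\begin{lemma}\label{path}
Let $I\geq2k$. Suppose that, for almost every $(t,\omega)$ with $t<\varsigma$,
\begin{equation}\label{pathdrift}
\mu(t)\leq-aZ(t)+b\sup_{s\in[t-\tau,t]}Z(s).
\end{equation}
Then $\Pi\leq(1+aT)(1+2a\ell)^{k-1}(11I^2/k)^k\e^{-I}$.
\end{lemma}
\begin{proof}
The case $b=0$ is contained in Lemma \ref{mean}, so let $b>0$. Put $S=S_k$ and
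\begin{equation}\label{Phi}
\Phi(x,m)=S\big(kx-(k-1)m\big)\,S(m)^{k-1}.
\end{equation}
The map $m\mapsto\log\Phi(x,m)$ is convex, and its derivative vanishes at $m=x$. Consequently,
\begin{equation}\label{Phiprop}
\Phi(x,m)\geq\Phi(x,x)=S(x)^k\ \text{ for all }m\in\R,\qquad\partial_m\Phi(x,x)=0,
\end{equation}
and $\Phi(x,\cdot)$ is nondecreasing on $[x,\infty)$.

\emph{Step 1: a differential inequality.}
For $t\in[j\ell,(j+1)\ell)$, $j=0,1,\dots$, set
\[
t^\flat=(j-1)^+\ell,\qquad m(t)=\sup_{s\in[t^\flat,t]}Z(s)^+,\qquad Q(t)=\Phi(Z(t),m(t)).
\]
Then $t-t^\flat\leq2\ell$ and $Q(0)\leq1$. For $t\leq T$ we have $t^\flat\leq(t-\tau)^+$, so $m(t)$ dominates the supremum in \eqref{pathdrift}.

The process $m$ is c\`adl\`ag and is nondecreasing on each interval $[j\ell,(j+1)\ell)$. In It\^o's formula for $Q$, it contributes in three ways.
\begin{itemize}
\item Its continuous part increases only where $m=Z$. There $\partial_m\Phi=0$.
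\item A jump of $Z$ above $m(t-)$ sets $m(t)=Z(t)$. By \eqref{Phiprop}, we then have $Q(t)\leq\Phi(Z(t),m(t-))$.
\item At a time $j\ell$, the process $Z$ is almost surely continuous, and $Z(t)\leq m(t)\leq m(t-)$. By monotonicity, $Q$ does not increase.
\end{itemize}
Thus $\mathrm dQ$ is at most the differential computed with $m$ frozen. For $y=kZ-(k-1)m$ we have $y\leq Z\leq R$ and $\mu+\kappa y=\mu+aZ-bm\leq0$. Lemma \ref{test}(ii) therefore gives a martingale $\mathcal M$ such that
\begin{equation}\label{dQ}
\diff Q\leq a\big(\e\,S(m)^{k-1}-Q\big)\diff t+\diff\mathcal M\qquad\text{on }[0,T\wedge\varsigma].
\end{equation}

\emph{Step 2: a fractional moment of the recent maximum.}
Let
\[
B=\max\Big\{1,\ \sup_{t\leq T}\EE\big[S(m(t))^{k-1}\one_{t<\varsigma}\big]\Big\}.
\]
This is finite because $m\leq R$ before $\varsigma$. Applying \eqref{dQ} to $\e^{at}Q(t)$ gives
\[
\EE[Q(t)\one_{t<\varsigma}]\leq\e^{-at}+(1-\e^{-at})\,\e B\leq\e B,\qquad t\leq T.
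\]
Fix $t\leq T$ and $x>1$. If $t<\varsigma$ and $S(m(t))^k>x$, then $m(t)>0$, and by \eqref{Phiprop} the process $Q$ exceeds $x$ somewhere in $[t^\flat,t]$. On $\{t^\flat<\varsigma\}$, integrate \eqref{dQ} from $t^\flat$ to the first such time, or to $t\wedge\varsigma$ if that comes earlier. Taking expectations, we obtain
\[
x\,\PP\{S(m(t))^k>x,\ t<\varsigma\}\leq\e B(1+2a\ell)=:D_1 .
\]
Since $k-1=k\nu$ and $D_1>1$,
\[
\EE\big[S(m(t))^{k-1}\one_{t<\varsigma}\big]\leq D_1^\nu+\int_{D_1^\nu}^\infty D_1z^{-1/\nu}\diff z=kD_1^\nu .
\]
Hence $B\leq k(\e B(1+2a\ell))^\nu$, that is, $B\leq k^k(\e(1+2a\ell))^{k-1}$.

\emph{Step 3: conclusion.}
By \eqref{Phiprop} and \eqref{dQ},
\[
S(R)^k\,\Pi\leq\EE Q(T\wedge\varsigma)\leq1+a\e BT\leq(\e k)^k(1+aT)(1+2a\ell)^{k-1}.
\]
Lemma \ref{test}(i) gives $S(R)^{-k}\leq(4I^2/k^2)^k\e^{-I}$, and the claim follows.
\end{proof}

\section{Systems and Approximate Equivalence Relations}

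We describe abstractions as transition systems in the sense of \cite{Tab09}, with outputs in $\mathcal C$.

\begin{definition}
A system $\mathsf S=(\mathsf X,\mathsf X_0,\mathsf U',\longrightarrow,\mathcal C,H)$ consists of a state set $\mathsf X$, initial states $\mathsf X_0\subseteq\mathsf X$, inputs $\mathsf U'\subseteq\mathsf U$, a transition relation ${\longrightarrow}\subseteq\mathsf X\times\mathsf U'\times\mathsf X$, and an output map $H:\mathsf X\to\mathcal C$. It is symbolic if $\mathsf X$ and $\mathsf U'$ are finite.
\end{definition}

A run $x_0\xrightarrow{\bar u_0}x_1\xrightarrow{\bar u_1}\cdots$ with $x_0\in\mathsf X_0$ determines an input signal $\bar\upsilon\in\mathcal U_h$, given by $\bar\upsilon(jh)=\bar u_j$. It also determines an \emph{output curve}
\[
Y(jh+s)=\ol\xi_{H(x_j),\bar u_j}(s),\qquad s\in[0,h).
\]
At the sampling instants, $Y(jh)=H(x_j)(0)$ is the $\R^n$-valued output run considered in \cite{JZ20}.

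\begin{definition}
A run is $\varepsilon$-close to the nominal trajectory $\ol\xi_{\zeta,\upsilon}$ if its output curve satisfies $\|\ol\xi_{\zeta,\upsilon}(t)-Y(t)\|\leq\varepsilon$ for all $t\geq0$.
\end{definition}

Runs matched by an $\varepsilon$-approximate bisimulation relation \cite{GP07} satisfy this inequality at the sampling instants. Our probabilistic argument uses no other property of the abstraction. At those instants it therefore applies to any approximately bisimilar model of the sampled nominal system.

\section{Symbolic Models for RJDS}

\subsection{Finite Abstractions}
We recall the model of \cite{Gir14,JZ20}. Choose an integer $N\geq1$, a source segment $\zeta_s\in\mathcal C$, and a finite set $\mathsf U_\eta\subseteq\mathsf U$ such that every point of $\mathsf U$ is within distance $\eta\geq0$ of $\mathsf U_\eta$. The symbolic system $\mathsf S_N$ has $\mathsf X=\mathsf X_0=\mathsf U_\eta^N$ and input set $\mathsf U_\eta$. Its transitions and outputs are
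\[
(u_1,\dots,u_N)\xrightarrow{\ u\ }(u_2,\dots,u_N,u),\qquad H(x)=\ol\xi_{Nh,\zeta_s,x},
\]
where a word is read as a piecewise constant input. By Lemma \ref{bounded}, the number $D=\sup\{\|\chi-\zeta_s\|_{[-\tau,0]}\mid\chi\in\mathcal N(\zeta_s)\}$ is finite.

The following lemma is the usual fading-memory estimate. It is stated for whole runs, so it needs no condition on $h$.

\begin{lemma}\label{det}
Let $\upsilon\in\mathcal U_h$. Every run of $\mathsf S_N$ from $x_0$ with $\|\upsilon-\bar\upsilon\|_\infty\leq\eta$ is $\varepsilon$-close to $\ol\xi_{\zeta,\upsilon}$, where
\begin{equation}\label{eps}
\varepsilon=\beta(\|\zeta-H(x_0)\|_{[-\tau,0]},0)+\gamma(\eta)+\beta(D,Nh).
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{iss}, the first two terms bound $\|\ol\xi_{\zeta,\upsilon}(t)-\ol\xi_{H(x_0),\bar\upsilon}(t)\|$. Write $t=jh+s$ with $s\in[0,h)$. The point $\ol\xi_{H(x_0),\bar\upsilon}(t)$ is reached from $\zeta_s$ at time $Nh+t$ under the word $x_0\bar u_0\cdots\bar u_j$. The first $j$ letters of this word lead to some $\chi\in\mathcal N(\zeta_s)$, and the remaining letters are $x_j\bar u_j$. Hence
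\[
\ol\xi_{H(x_0),\bar\upsilon}(t)=\ol\xi_{\chi,x_j\bar u_j}(Nh+s),\qquad Y(t)=\ol\xi_{\zeta_s,x_j\bar u_j}(Nh+s).
\]
By \eqref{iss}, these two points are within $\beta(D,Nh)$ of each other.
\end{proof}

\subsection{Probabilistic Closeness}
We can now state the main result. It applies in both directions. A concrete input is matched by quantizing it, and an abstract run is matched by taking $\upsilon=\bar\upsilon$.

\begin{theorem}\label{main}
Let $\Sigma$ be an RJDS satisfying \eqref{iss} and Assumption \ref{ass}. Let $a$, $k$, and $I=I(\rho-\alpha/\kappa)$ be given by \eqref{const} and \eqref{rate}. Let $\xi$ be the solution from $\zeta$ under an adapted input $\upsilon$. Let $Y$ be the output curve of a run of $\mathsf S_N$ from $x_0$ with $\|\upsilon-\bar\upsilon\|_\infty\leq\eta$, and let $\varepsilon$ be as in \eqref{eps}. For $T>0$, put
\[
\mathsf p_T=\PP\big\{\|\xi(t)-Y(t)\|\geq\delta+\varepsilon\ \text{ for some }t\in[0,T]\big\}.
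\]
\begin{enumerate}
\item[(a)] If \eqref{M} holds, $\upsilon$ is open-loop, and $I\geq2$, then
\begin{equation}\label{mainA}
\mathsf p_T\leq11\,d\,(1+aT)\,I^2\,\e^{-I}.
\end{equation}
\item[(b)] If \eqref{P} holds and $I\geq2k$, then
\begin{equation}\label{mainB}
\mathsf p_T\leq d\,(1+aT)\,\big(1+2a\min\{\tau,T\}\big)^{b/\kappa}\Big(\frac{11I^2}k\Big)^{k}\e^{-I}.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\ol\xi=\ol\xi_{\zeta,\upsilon}$ be driven by the realized input. This process is adapted and absolutely continuous for $t\geq0$. Define
\[
Z_j(t)=V_j(\xi(t),\ol\xi(t))-\alpha/\kappa,\qquad\varsigma=\inf\{t\geq0\mid\max_jZ_j(t)\geq R\}.
\]
By Assumption \ref{ass}(i), each $Z_j$ is nonpositive on $[-\tau,0]$. For $t<\varsigma$, the pair $(\xi_t,\ol\xi_t)$ lies in $\mathcal T$. By It\^o's formula, $Z_j$ has drift $\mu(t)=\mathcal AV_j(\xi_t,\ol\xi_t,\upsilon(t))$. Its diffusion and jump coefficients are $\partial_xV_j\,g$ and $\Delta_iV_j$, evaluated at $(\xi_{t-},\ol\xi_t)$. Since $\xi_{t-}=\xi_t$ for all but countably many $t$, Assumption \ref{ass}(ii) places $(Z_j,\varsigma)$ in the setting of Lemmas \ref{mean} and \ref{path}.

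Suppose that $\|\xi(t)-Y(t)\|\geq\delta+\varepsilon$ for some $t\leq T$. Lemma \ref{det}, applied to each realization, gives $\|\xi(t)-\ol\xi(t)\|\geq\delta$, so $\varsigma\leq T$. By right continuity, $Z_j(\varsigma)\geq R$ for some $j$. Thus
\[
\mathsf p_T\leq\sum_{j=1}^d\PP\{\varsigma\leq T,\ Z_j(\varsigma)\geq R\}.
\]

Under \eqref{P}, each $Z_j$ satisfies \eqref{pathdrift}, and Lemma \ref{path} gives (b).

For (a), let $w$ be as in Lemma \ref{mean}. We may assume that $\EE w>0$. Equip the event $\{t<\varsigma\}$ with the probability measure $w\diff\PP/\EE w$. On this space, $(\xi_t,\ol\xi_t)$ is a $\mathcal T$-valued random pair, and $u=\upsilon(t)$ is a constant because the input is open-loop. Condition \eqref{M} for this pair is exactly \eqref{weighted}. Lemma \ref{mean} gives (a).
\end{proof}

\begin{remark}
By Proposition \ref{source}, part (a) applies to the $C^2$ Lyapunov functions of \cite{JZ20} whenever $\rho>\alpha/\kappa$ and $I\geq2$. At a fixed confidence and for large $I$, it certifies horizons of order $\e^I/(aI^2)$, against order $\rho/\alpha$ from \eqref{old}. We do not claim that \eqref{mainA} is below \eqref{old} for all parameters. It is not for very short horizons, and it says nothing when $\rho\leq\alpha/\kappa$.

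Our proof does not use \cite[Theorem 4.7]{JZ20}, and it departs from the argument there at two points. That argument uses $\mathcal AV\leq\alpha-\kappa V$ along every trajectory, although the hypotheses give a decrease only under the Razumikhin constraint. It also adds $q$-th powers of distances. We add the distances themselves, since the triangle inequality fails for $q$-th powers when $q>1$.
\end{remark}

\subsection{Optimality of the Bounds}
Fix $\kappa,h>0$, $b\geq0$, and noise parameters $\sigma,c_i,\lambda_i$ with $v>0$. With $a=\kappa+b$, consider the scalar RJDS
\begin{equation}\label{extremal}
\diff\xi(t)=\Big(-a\xi(t)+b\sup_{s\in[t-\tau,t]}\xi(s)\Big)\diff t+\sigma\diff W_t+\sum_ic_i\diff P^i_t ,
\end{equation}
with $\mathsf U=\{0\}$, $\eta=0$, and $\zeta=\zeta_s\equiv0$. Its drift satisfies \eqref{osl}, so \eqref{iss} holds. Here $Y\equiv0$ and $\varepsilon=0$.

Take $V_1=x-\hat x$, $V_2=\hat x-x$, $\alpha=\sum_i\lambda_ic_i$, and $\rho=\delta=R+\alpha/\kappa$. Since $\sup\phi-\sup\hat\phi\leq\sup(\phi-\hat\phi)$, Assumption \ref{ass} and \eqref{P} hold with exactly the given constants, for every $R>0$ and $\tau>0$. When $b=0$ in \eqref{extremal}, condition \eqref{M} holds too, with any nonnegative delay gain.

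\begin{theorem}\label{lower}
There is a constant $C$, depending only on $\kappa,b,h,\sigma,c_i,\lambda_i$, such that for all $R\geq C$, all $\tau>0$, and all $T\geq C\log R$, the system \eqref{extremal} satisfies
\[
\PP\Big\{\max_{0\leq jh\leq T}|\xi(jh)-Y(jh)|\geq\delta\Big\}\geq R^{-C}\min\Big\{1,\ T\big(1+\min\{\tau,T\}\big)^{b/\kappa}\e^{-I(R)}\Big\}.
\]
\end{theorem}

The mechanism is that a high value of $\xi$ is remembered for a time $\tau$ and makes the next, higher excursion more likely. The proof chains logarithmically many such excursions.

\begin{proof}
Throughout, $R$ is large, and $C$ denotes constants that depend only on the listed parameters. Let $M=\sigma W+\sum_ic_i(P^i-\lambda_it)$, so that $\EE\,\e^{pM(t)}=\e^{t\Lambda(p)}$. The process $X=\xi-\alpha/\kappa$ satisfies
\[
\diff X=\big(-\kappa X+b(X^*-X)\big)\diff t+\diff M,\qquad X^*(t)=\sup_{s\in[t-\tau,t]}X(s).
\]
It suffices to bound from below the probability that $X\geq R$ at a sampling instant. All comparisons below are between equations with the same additive noise. The differences are then absolutely continuous, and the comparisons follow pathwise from Gronwall's inequality.

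Let $c=\max_ic_i$, with $c=0$ if there are no jumps. We have $I'(y)=O(y)$ by \eqref{basic}. If $c>0$, then $\Psi'$ grows exponentially and $I'(y)=O(\log y)$. In both cases,
\begin{equation}\label{shift}
I(y+kc+1/R)\leq I(y)+C\log R\qquad\text{for }0\leq y\leq R+1.
\end{equation}

\emph{Step 1: a passage estimate.}
Let $j\in\{1,k\}$, and let $O$ solve $\mathrm dO=-j\kappa O\diff t+j\diff M$ with $O(0)=y_0$. Put $t_1=4\kappa^{-1}\log R$. We claim that, for $-2kR^2\leq y_0\leq y_1$ and $0\leq y_1\leq R+1$,
\begin{equation}\label{hit}
\PP\{O(t)\geq y_1\text{ for some }t\leq t_1\}\geq R^{-C}\e^{(I(y_0)-I(y_1))/j}.
\end{equation}
Let $p(t)=\max\{I'(y_0),R^{-2}\}\,\e^{j\kappa t}$. Then
\[
\mathcal E(t):=\exp\Big(\frac{p(t)O(t)-\Psi(p(t))}j\Big)=\mathcal E(0)\exp\Big(\int_0^tp\diff M-\int_0^t\Lambda(p)\diff s\Big)
\]
is a martingale, because $p$ is deterministic and $M$ has independent increments.

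If $p(0)=I'(y_0)$, then $\mathcal E(0)=\e^{I(y_0)/j}$. Otherwise $I(y_0)\leq1$, $p(0)y_0\geq-2k$, and $\Psi(p(0))\leq1$. In either case,
\[
\mathcal E(0)\geq\e^{-2k-2}\,\e^{I(y_0)/j}.
\]
At the first passage time we have $O\leq y_1+jc$, so $\mathcal E\leq\e^{I(y_1+jc)/j}\leq R^C\e^{I(y_1)/j}$ by \eqref{shift}. If there is no passage by time $t_1$, then $O(t_1)\leq R+1$ and $p(t_1)\geq R^2$. By \eqref{basic}, this gives $\mathcal E(t_1)\leq\e^{-R^2}\leq\mathcal E(0)/2$. Optional stopping proves \eqref{hit}.

\emph{Step 2: one excursion above a remembered level.}
Let $m\in\{-\infty\}\cup[0,R]$ and $z\in[m^+,R]$, and set $I(-\infty)=0$. Let
\[
\diff U=\big(-\kappa U+b(m-U)^+\big)\diff t+\diff M,\qquad U(0)=-R^2 .
\]
Suppose first that $m$ is finite. The drift of $U$ is at least $-aU+bm$, so $kU-(k-1)m$ dominates the process $O$ with $j=k$ and $y_0=-kR^2-(k-1)m$. By \eqref{hit}, the process $U$ reaches $[m,\infty)$ by time $t_1$ with probability at least $R^{-C}\e^{-I(m)/k}$.

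The drift of $U$ is also at least $-\kappa U$. From the passage time onwards, apply the strong Markov property and \eqref{hit} with $j=1$, $y_0=m$, and $y_1=z+1/R$. Together with \eqref{shift}, this shows that $U$ reaches $[z+1/R,\infty)$ by time $2t_1$ with probability at least $R^{-C}\e^{\nu I(m)-I(z)}$. For $m=-\infty$, the same bound follows from \eqref{hit} with $j=1$ and $y_0=-R^2$.

At a time $s\leq R^{-3}$ after this passage, $U$ is at least $\e^{-\kappa s}(z+1/R)\geq z+1/(2R)$ plus an independent centered variable of variance at most $vR^{-3}$. By Chebyshev's inequality, $U\geq z$ at that time with conditional probability at least $1/2$. Fubini's theorem gives
\[
\int_0^{2t_1+1}\PP\{U(s)\geq z\}\diff s\geq R^{-C}\e^{\nu I(m)-I(z)}.
\]
So there are a constant $C_1$, independent of $m$ and $z$, and a deterministic time $s(m,z)\leq2t_1+1$ such that
\begin{equation}\label{trial}
\PP\{U(s(m,z))\geq z\}\geq R^{-C_1}\e^{\nu I(m)-I(z)}.
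\end{equation}

Let $t_2=O(\log R)$ be the least multiple of $h$ with $t_2\geq2t_1+1$. Divide time into consecutive \emph{slots} of length $t_2$. A \emph{trial of type $(m,z)$} in the slot ending at $t$ runs a copy of $U$, driven by $M$, from time $t-s(m,z)$. The trial \emph{succeeds} if this copy is at least $z$ at time $t$. Trials in different slots are independent.

Suppose that $X\geq-R^2$ when a trial starts and that $X^*\geq m$ throughout its slot. Then $X^*-X\geq(m-X)^+$, so $X$ dominates the copy of $U$. In this situation, success implies that $X(t)\geq z$ at the sampling instant $t$.

\emph{Step 3: chaining the excursions.}
We may assume that $T\leq\e^I$, since at $T=\e^I$ the minimum in the theorem already equals $1$. Recall that $\ell=\min\{\tau,T\}$. We use the fact that, among independent events, at least one occurs with probability at least $\frac12\min\{1,x\}$, where $x$ is the sum of their probabilities.

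If $b>0$, put
\[
K=\Big\lceil\frac{\log I}{\log(1/\nu)}\Big\rceil=O(\log R),\qquad n_0=\Big\lfloor\frac{\ell}{(K+1)t_2}\Big\rfloor .
\]
Suppose first that $b=0$ or $n_0<R^{C_1}$. Then $(1+\ell)^{k-1}\leq R^C$. Place a trial of type $(-\infty,R)$ in each of the $\lfloor T/t_2\rfloor\geq1$ slots, and let $\Omega_0$ be the event that one of them succeeds. By \eqref{trial},
\begin{equation}\label{goal}
\PP(\Omega_0)\geq R^{-C}\min\{1,\ T(1+\ell)^{k-1}\e^{-I}\}.
\end{equation}

Now suppose that $b>0$ and $n_0\geq R^{C_1}$. Let $A=\min\{\log(n_0R^{-C_1}),\,I/k\}\geq0$. Put $m_0=-\infty$ and $m_{K+1}=R$, and define nondecreasing levels $m_1,\dots,m_K\in[0,R]$ by $I(m_i)=kA(1-\nu^i)$. Since $\nu^KI\leq1$,
\[
I(m_i)-\nu I(m_{i-1})=A\quad(1\leq i\leq K),\qquad I-\nu I(m_K)\leq I-(k-1)A+1 .
\]
A \emph{block} consists of $K+1$ consecutive groups of $n_0$ slots. Each slot of group $i$ carries a trial of type $(m_{i-1},m_i)$. Call a block successful if every group contains a successful trial.

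By \eqref{trial}, each of the first $K$ groups contains a success with probability at least $1/2$. The last group does so with probability at least $\frac12\e^{kA-I-1}$. A block is therefore successful with probability at least
\[
2^{-K-1}\e^{kA-I-1}\geq R^{-C}\min\{1,\ell^k\e^{-I}\}.
\]
A block has length at most $\ell$, so at least $T/(2\ell)$ disjoint blocks fit in $[0,T]$. Let $\Omega_0$ be the event that one of them is successful. Since $1\leq\ell\leq T$, the bound \eqref{goal} holds again.

In both cases, let $\Omega_1$ be the event that $X\geq-R^2$ at the start of every trial. On $\Omega_0\cap\Omega_1$ we have $X\geq R$ at a sampling instant in $[0,T]$. In the first case this is immediate from Step 2. In the second it follows by induction over the groups of a successful block. Indeed, the block has length at most $\tau$, so once $X\geq m_i$ in group $i$, we have $X^*\geq m_i$ for the rest of the block.

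\emph{Step 4: the starting condition.}
Since $X^*\geq X$,
\[
X(t)\geq-\frac\alpha\kappa+\int_0^t\e^{-\kappa(t-s)}\diff M(s).
\]
The jumps of $M$ are nonnegative, so $\Lambda(-p)\leq vp^2/2$ for $p\geq0$. Chernoff's bound gives
\[
\PP\{X(t)<-R^2\}\leq\exp\big(-\kappa(R^2-\alpha/\kappa)^2/v\big).
\]
There are at most $T\leq\e^I\leq\e^{\kappa R^2/v}$ trials, and their starting times are deterministic. Hence $\PP(\Omega_1^c)\leq\e^{-R^3}$. This is less than half of the right side of \eqref{goal}, which is at least $R^{-C}\e^{-\kappa R^2/v}$. The theorem follows.
\end{proof}

By \eqref{basic}, the powers of $I$ in Theorem \ref{main} are at most polynomial in $R$. In the range of Theorem \ref{lower}, the minimum of $1$ and \eqref{mainB} is therefore attained up to a power of $R$, uniformly in $\tau$ and $T$. The case $b=0$ of \eqref{extremal} gives the same conclusion for \eqref{mainA}. Letting $\tau=T=\e^{I/(2k)}$ and $R\to\infty$ shows that the exponent $b/\kappa$ in \eqref{mainB} cannot be lowered.

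\section{An Example}

Consider a normalized thermal model of ten rooms. It is similar in spirit to the example of \cite{JZ20}, but has different coefficients:
\[
\diff\xi(t)=\big(-\xi(t)-L\xi(t)+0.2\,\psi(\xi_t)+B\upsilon(t)\big)\diff t+0.02\diff W_t+0.02\,e_1\diff P_t .
\]
Here $L$ is the Laplacian of the undirected adjacency graph of the rooms, $B$ is any input matrix, and $e_1$ is the first coordinate vector. The Brownian motion is ten-dimensional, the Poisson process has rate $0.1$, and $\tau=10$. We consider a transport delay and a peak-hold term:
\[
\psi_1(\phi)=\phi(-10),\qquad\psi_2(\phi)=e_1\max_i\sup_\theta\phi_i(\theta).
\]
Both maps are $1$-Lipschitz, so Lemma \ref{contract} applies with $a=1$, $b=0.2$, $\kappa=0.8$, and $k=1.25$. Condition \eqref{P} holds for both, and \eqref{M} holds for $\psi_1$.

Take $\delta=0.3$. Then $\alpha=0.02\sqrt{20}+0.002$ and $R>0.1856$. At $p=250$ we have $pR>46.4$ and
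\[
\Psi(250)=1.25\Big(6.25+0.1\sum_{j\geq2}\frac{5^j}{j\cdot j!}\Big)<12 ,
\]
so $I>34$. The bounds of Theorem \ref{main} decrease in $I$ on their ranges of validity. For $\psi_1$ with open-loop inputs, we obtain
\[
\mathsf p_T\leq2.2\times10^{-11}\,(1+T).
\]
For either memory term and any sampled-data feedback, we obtain
\[
\mathsf p_T\leq3.8\times10^{-10}\,(1+T).
\]

For comparison, take the quadratic function $V=\|x-\hat x\|^2$ in the approach of \cite{JZ20}. The same tube has level $\rho=0.09$. Evaluating $\mathcal AV\leq\mathcal LV+\alpha$ at $\phi=\hat\phi$ forces $\alpha\geq10\cdot0.02^2=0.004$. The expression \eqref{old} is then at least $1-\e^{-T/22.5}$, which exceeds $0.99$ at $T=150$. Both bounds above are still below $4\times10^{-4}$ at $T=10^6$.

\end{document}
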